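# Fast deterministic transformations to Frobenius form for quasiseparable matrices and low-rank updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius normal form is the exact counterpart of the eigendecomposition. For a quasiseparable matrix, the change of basis to this form is dense in general. We show that it can always be chosen so that it applies to a vector in quasi-linear time.

Given a generator for an $n\times n$ $s$-quasiseparable matrix $A$ over any field, a deterministic algorithm computes the Frobenius form $F=TAT^{-1}$, together with straight-line programs for $T$ and $T^{-1}$, in $\tilde O(ns^{\omega-1})$ field operations. Each program runs in $\tilde O(ns)$ operations. No genericity is assumed.

The main step restores the Frobenius form after a modification of rank $r$ in $\tilde O(nr^{\omega-1})$ operations, whatever the number of invariant factors. As a consequence, after $\tilde O(n^\omega)$ preprocessing, the Frobenius form of an arbitrary dense matrix can be maintained deterministically in $\tilde O(n^2)$ field operations per rank-one update, or in $O(n^{1.615})$ amortized field operations per entry update.

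**Keywords.** Quasiseparable matrix, Frobenius normal form, fast transform, dynamic algorithm.

## 1 Introduction

Pernet, Signargout and Villard [PSV23] adapt the `SSS` and `HSS` formats to exact arithmetic, and compare them with the `Bruhat` format for generation, sums and products. One of their motivations is the linearization of polynomial matrices, which leads to an eigenproblem. Over an abstract field, this problem asks for a normal form under similarity and for a change of basis that reaches it. In this paper we compute both at the cost of one product of `SSS` generators, up to logarithmic factors.

**Definition 1.1.** A square matrix is *$s$-quasiseparable* if each of its blocks lying strictly above or strictly below the diagonal has rank at most $s$. We assume $1\le s\le n$, where $n$ is the dimension.

*Cost model.* We work over an arbitrary field $\mathsf K$ and write $\mathsf R=\mathsf K[x]$. Costs count field operations and zero tests, not bit operations. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega<2.3714$ [ADV+25]. The notation $\tilde O$ hides a fixed power of the logarithm of the dimension. All our algorithms are deterministic.

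### 1.1 Frobenius forms

Every $A\in\mathsf K^{n\times n}$ is similar to a unique block diagonal matrix $F$ whose blocks are the companion matrices of monic polynomials $d_1,\dots,d_m$ with $d_{i+1}\mid d_i$. This matrix is the *Frobenius form* of $A$, and the $d_i$ are its *invariant factors*.

For a dense matrix, the form and a transformation cost $\tilde O(n^\omega)$, with randomization [Gie95] or without [Sto01]. The randomized black-box methods of [Ebe00, Vil00] benefit from fast products by $A$, but take at least quadratic time.

Fast transformations are known in special cases. For an unreduced tridiagonal matrix, the transformation is a conversion between orthogonal polynomials and monomials [BSS10]. De Sa et al. [DGP+18] apply Krylov matrices of quasiseparable matrices in $\tilde O(ns^\omega)$ operations, and obtain Jordan decompositions for some subclasses. Symmetric `HSS` matrices have fast approximate eigendecompositions [VXCB16], based on Cuppen's recursion through low-rank updates [Cup81].

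We follow the same recursion, so we need to update a Frobenius form. Frandsen and Sankowski [FS11] handle a rank-one update in randomized time $\tilde O(mn^2)$, where $m$ is the number of invariant factors. They ask whether entry updates can be subquadratic. Van den Brand, Karczmarz and Patel [BKP26] achieve this with a Monte Carlo algorithm as long as the matrix stays generic, and leave general matrices open. The difficulty is that a single rank-one update can change many invariant factors at once.

### 1.2 Contributions

Theorem 3.4 takes a Frobenius form modified in rank $r$ and computes the new form in $\tilde O(nr^{\omega-1})$ operations. It also produces programs for the transformation and its inverse. Theorem 3.5 deduces the same for an $s$-quasiseparable matrix. The size of the programs is optimal up to logarithmic factors (Remark 3.6). Section 4 gives applications, including an answer to the question of [FS11] for all matrices, in amortized time.

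**Table 1.** Summary of costs. The new bounds are deterministic and hold over every field.

| Task | Earlier bound | This paper |
|---|---|---|
| Form and transformation, $s$-quasiseparable | $\tilde O(n^\omega)$, with $T$ dense [Sto01] | $\tilde O(ns^{\omega-1})$, with $T$ a program |
| $T^{\pm1}\times$ vector | $O(n^2)$ | $\tilde O(ns)$ |
| Dense matrix, rank-one update | $\tilde O(mn^2)$, randomized [FS11] | $\tilde O(n^2)$ |
| Dense matrix, entry update | subquadratic if generic, Monte Carlo [BKP26] | $O(n^{1.615})$ amortized |

The central step (Section 3.2) computes the quotient of a direct sum of cyclic modules by $r$ elements. We adjoin $r$ copies of the median summand. The problem then splits into two problems with about half as many summands and still only $r$ relations each. The adjoined summands are removed afterwards by an effective version of Evans's cancellation argument [Eva73].

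The base case (Section 3.1) requires a deterministic Smith form of a polynomial matrix, with the associated isomorphism. Computing this form at the required cost is stated as open in [LNZ17], so we include a proof. It trades dimension against precision, as the randomized integer algorithm of [BLS20] does. The reduction from updates to quotients (Section 3.3) uses the return difference matrix of linear feedback theory [Kai80].

We have not optimized the logarithmic factors or implemented the algorithms.

## 2 Presentation of the formats

### 2.1 Input generators

We use the recursive rank revealing format of [PS18], allowing slightly unbalanced splits.

**Definition 2.1.** An *$s$-`RRR` generator* of an $n\times n$ matrix is the dense matrix if $n\le2s$. Otherwise it consists of a $2\times2$ block partition with square diagonal blocks of dimension at most $3n/4$, an $s$-`RRR` generator of each diagonal block, and a factorization with inner dimension at most $s$ of each off-diagonal block.

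Each format of [PSV23] yields an $O(s)$-`RRR` generator in $\tilde O(ns^{\omega-1})$ operations. For `SSS`, cut at the block boundary nearest to the middle and accumulate the products of transition matrices outwards from the cut. For `HSS`, expand the nested bases. For `Bruhat`, select in the echelon factors the at most $s$ columns and rows whose pivots lie in the maximal off-diagonal block at the cut.

### 2.2 Programs

**Definition 2.2.** A *program of order $r$* is a sequence of instructions. Each one takes at most $2r$ inputs or earlier results and multiplies them by a constant matrix with at most $2r$ rows. The *weight* of an instruction is the larger dimension of its matrix. The weight of the program is the sum of these weights plus the number of inputs and outputs.

For $1\le r\le n$, a $\mathsf K$-linear map is *$(n,r)$-fast* if a program of order $r$ and weight $\tilde O(n)$ for it has been built in $\tilde O(nr^{\omega-1})$ operations.

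Multiplying $n$ or $r$ by a constant does not change this notion. We write "fast" when the parameters are clear.

**Lemma 2.3.**

1. An $(n,r)$-fast map can be applied to $v$ vectors in $\tilde O(nrv^{\omega-2})$ operations if $v\le r$, and in $\tilde O(nvr^{\omega-2})$ operations if $v\ge r$.
2. The transpose of a fast map is fast.
3. Multiplication of vectors of degree less than $e$ by a fixed $r\times r$ matrix of degree less than $e$ is $(re,r)$-fast. Product, quotient and remainder by a fixed scalar polynomial, in degree less than $e$, are $(e,1)$-fast.

*Proof.* For (1), execute each instruction on all the vectors by one matrix product. For (2), reverse the program, transpose its matrices, and replace repeated uses of a value by additions.

For (3), fast polynomial multiplication [CK91] is a bilinear algorithm with $\tilde O(e)$ products and $\tilde O(e)$ linear operations. Run it with matrices as left coefficients and vectors as right coefficients, and precompute everything that depends only on the matrix. Scalar division reduces to products by a precomputed series inverse. ∎

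### 2.3 Diagonal modules

Modules and homomorphisms are over $\mathsf R$, while "linear" and "dimension" refer to $\mathsf K$. We write $\langle u\rangle$ for the submodule generated by a family $u$. The module $M_A$ is $\mathsf K^n$ with $x$ acting as $A$. Its dual $M_A^*$ is $M_{A^{\mathsf T}}$.

For monic polynomials $d_i$, the *diagonal module*
$$D(d_1,\dots,d_m)=\bigoplus_i\mathsf R/(d_i)$$
carries its monomial basis. It is *sorted* if $d_{i+1}\mid d_i$ for all $i$, in which case $x$ acts by a Frobenius form. Moduli equal to 1 may be added or dropped.

An *$(n,r)$-reduction* of a module is an isomorphism onto an explicitly given sorted diagonal module, such that the isomorphism and its inverse are $(n,r)$-fast. A reduction of a matrix $A$ is one of $M_A$. It amounts to a Frobenius form $TAT^{-1}$ with $T$ and $T^{-1}$ fast.

A *fast quotient* is a surjective homomorphism $\pi$ with a linear right inverse $\sigma$, both fast. We will use the following observation.

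> $(\ast)$ If two fast quotients $(\pi_1,\sigma_1)$ and $(\pi_2,\sigma_2)$ of the same module have the same kernel, then $\pi_2\sigma_1$ and $\pi_1\sigma_2$ are mutually inverse fast isomorphisms.

**Lemma 2.4.**

1. A diagonal module of dimension $n$ has an $(n,1)$-reduction.
2. An $(n,r)$-reduction of a module gives one of its dual.

*Proof.* For monic $a,b$, let $g=\gcd(a,b)=ua+vb$ and $\ell=ab/g$. In the identity
$$\begin{bmatrix}1&1\\-vb/g&ua/g\end{bmatrix}\begin{bmatrix}a&\\&b\end{bmatrix}\begin{bmatrix}u&-b/g\\v&a/g\end{bmatrix}=\begin{bmatrix}g&\\&\ell\end{bmatrix},$$
the outer matrices have determinant 1. The left one gives an isomorphism $D(a,b)\cong D(g,\ell)$, of weight $\tilde O(1+\deg ab)$ in both directions. We call it a *comparator*.

A comparator preserves the total degree and sorts the two valuations at every prime. Batcher's network [Bat68] therefore sorts a diagonal module with $O(\log^2n)$ layers of comparators, each layer of weight $\tilde O(n)$. This proves (1).

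For (2), transposing the programs identifies the dual module with the dual of a sorted diagonal module. The pairing $(y,z)\mapsto[x^{-1}]\,yz/d$ identifies $\mathsf R/(d)$ with its dual. In coordinates, it sends $y$ to the first $\deg d$ coefficients of the expansion of $y/d$ in $x^{-1}$. This map and its inverse are truncated products by fixed series. ∎

The same pairing shows that the dual of $\mathsf R/(d)$ is generated by the form "coefficient of $x^{\deg d-1}$".

### 2.4 Modules with few generators

A matrix $Q\in\mathsf R^{k\times k}$ with row degrees $\nu_i$ is *reduced* if
$$\widehat Q=\operatorname{diag}(x^{\nu_i})\,Q(1/x)$$
is invertible at $x=0$. Each class of $N=\mathsf R^k/Q\mathsf R^k$ then has a unique representative $y$ with $\deg y_i<\nu_i$ [Kai80]. We use these representatives as coordinates, so $\dim N=\sum\nu_i$.

A *Hermite* matrix is upper triangular, and each diagonal entry is monic and of larger degree than the other entries of its row. Such a matrix is reduced. Homomorphisms between these modules are stored as the images of the generators.

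**Proposition 2.5.** Let $Q$ be reduced and $\dim N\le n$. Each of the following tasks costs $\tilde O(k^{\omega-1}(n+k))$.

1. [NV17, Prop. 3.6] Given $O(k)$ elements $t_j\in N$, compute $O(k)$ combinations $\sum_jp_jt_j$ whose coefficients satisfy common bounds $\deg p_j\le\nu'_j$ with $\sum\nu'_j=O(n+k)$.
2. [NV17, Thm. 1.2] If $Q$ is Hermite, compute the Hermite basis of the relations between $O(k)$ given elements of $N$.
3. [LNZ17, Thm. 1.2] Compute the Hermite matrix with the same column span as $Q$.
4. If $Q$ is Hermite, and two families $u,g$ of $O(k)$ elements together generate $N$, compute the Hermite presentation of $N/\langle u\rangle$ on the generators $g$, and the projection from $N$.

*Proof.* The statements of [NV17] are transposed here, with the order of indices reversed. Their size assumptions are met by padding with zero elements and a summand $\mathsf R/(x^{n+k})$.

For (4), apply (2) to the list $(u,g,\varepsilon)$, where $\varepsilon$ lists the original generators. The result is a $3\times3$ block triangular matrix whose last diagonal block is the identity. Its middle diagonal block presents $N/\langle u\rangle$ on $g$. Its $(2,3)$ block expresses $-\varepsilon$ in terms of $g$ modulo $\langle u\rangle$. ∎

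By (1), homomorphisms can be composed within this cost. By (4), applied to the images of the generators, isomorphisms between Hermite presentations can be inverted within this cost.

**Lemma 2.6.** Let $r\le n$ and $e=O(n/r)$. Let $N=\mathsf R^k/Q\mathsf R^k$ with $Q$ reduced, $k=O(r)$ and $\dim N=O(n)$. The following maps are $(n,r)$-fast.

1. The quotient and remainder by $Q$ of vectors $w$ with $\deg w_i<\nu_i+e$.
2. The map $p\mapsto\sum_jp_jt_j$, for $O(r)$ fixed elements $t_j\in N$ and $\deg p_j<\nu'_j$, where $\sum\nu'_j=O(n)$.
3. The same map with $\deg p_j<e$, when the $t_j$ lie in a sorted diagonal module of dimension $O(n)$ with any number of summands.

*Proof.* We may increase $e$ so that $e\ge n/r$. If a matrix has $O(r)$ rows whose degrees sum to $O(n)$, it can be cut into $O(r)$ rows of degree less than $e$. If it also has $O(r)$ columns, its product with vectors of degree less than $e$ is then fast by Lemma 2.3.

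(1) Write $w=Qq+y$ with $y$ the remainder, so that $\deg q<e$. Reversing coefficients gives
$$x^{e-1}q(1/x)\equiv\widehat Q^{-1}\operatorname{diag}(x^{\nu_i+e-1})\,w(1/x)\pmod{x^e}.$$
Precompute $\widehat Q^{-1}\bmod x^e$ by Newton iteration. Then $q$ and $y=w-Qq$ are fast.

(2) Cut the $p_j$ into $O(r)$ pieces of $e$ coefficients, and precompute the corresponding elements $x^{ie}t_j$ by Proposition 2.5(1). The map becomes one product as above, followed by one remainder.

(3) Group the nontrivial summands into consecutive blocks of $r$, the last possibly shorter. Let block $h$ have dimension $n_h$ and largest modulus $\delta_h$. For $h\ge2$ we have $r\deg\delta_h\le n_{h-1}$. Reduce $p$ successively modulo $\delta_2,\delta_3,\dots$. Apply (2) to the first block with parameter $n$, and to block $h\ge2$ with parameter $n_{h-1}\ge r$. These parameters sum to $O(n)$. ∎

By (2), every homomorphism between two modules like $N$ is fast.

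### 2.5 Matrices modulo a polynomial

Over $\mathsf R/(\delta)$, the Smith form of a matrix with dimensions at most $k$ can be computed, with both invertible multipliers, in $\tilde O(k^\omega)$ basic ring operations [Sto00, Ch. 7]. These operations reduce to polynomial arithmetic and gcds, and cost $\tilde O(\deg\delta)$ each. The Smith form also gives matrix inversion.

The largest divisor of $a$ coprime to $b$ is $a/\gcd(a,b^{\deg a}\bmod a)$, and is computed in quasi-linear time.

**Lemma 2.7.** Consider matrices over $\mathsf R/(\delta)$.

1. Let $X$ be $m\times r$ with $m\ge r$. In $\tilde O(mr^{\omega-1}\deg\delta)$ operations, one can compute an $r\times r$ matrix with the same row span as $X$, and solve any consistent system $YX=C$ with $C$ of size $r\times r$.
2. Given a $k\times k$ matrix $\alpha$, one can compute in $\tilde O(k^\omega\deg\delta)$ operations a matrix $\eta$ such that $\alpha+(I-\alpha\xi)\eta$ and $\alpha+\eta(I-\xi\alpha)$ are invertible for every $\xi$.

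*Proof.* (1) Absorb the rows $r$ at a time. The left Smith multiplier of a $2r\times r$ matrix turns it into $r$ spanning rows and $r$ zero rows. Solve the final square system by its Smith form, and multiply back through the $O(m/r)$ stored multipliers.

(2) Compute $L\alpha W=S=\operatorname{diag}(s_i)$. Let $E$ be diagonal, with $E_{ii}$ the largest divisor of $\delta$ coprime to $s_i$, and put $\eta=L^{-1}EW^{-1}$. With $\xi'=W^{-1}\xi L^{-1}$, the two matrices are equivalent to
$$S+(I-S\xi')E\qquad\text{and}\qquad S+E(I-\xi'S).$$
Modulo a prime divisor of $\delta$, exactly one of $s_i$ and $E_{ii}$ vanishes for each $i$. Both matrices are block triangular for the resulting partition of the indices, with invertible diagonal blocks taken from $S$ and $E$. ∎

## 3 Construction of the transformations

### 3.1 From a module with few generators

Algorithm 1 diagonalizes the two halves of a triangular presentation. This reveals a polynomial $\delta$ of small degree that is a multiple of most invariant factors. These factors are split off by a computation modulo $\delta^2$, and the remaining module needs only a quarter of the generators.

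---

**Algorithm 1** `SmallToDiagonal`

**Input:** $N=\mathsf R^k/H\mathsf R^k$ with $H$ Hermite

**Output:** a sorted module $D(f_1,\dots,f_k)$, an isomorphism from $N$ onto it, and its inverse

1. If $k\le1$, return the identity.
2. Let $N_1$ be generated by the first $\lceil k/2\rceil$ generators, and let $N_2=N/N_1$. They are presented by the diagonal blocks of $H$. Recursively compute $N_1\cong D(a_1,a_2,\dots)$ and $N_2\cong D(b_1,b_2,\dots)$.
3. Let $y_i\in N_1$ correspond to the generators of $D(a)$, and let $z_j\in N$ lift those of $D(b)$. Compute $\Gamma$ with $b_jz_j=\sum_i\Gamma_{ij}y_i$.
4. Set $t=\lfloor k/8\rfloor$ and $\delta=a_{t+1}b_{t+1}$. Call $y_1,\dots,y_t,z_1,\dots,z_t$ *large*, and the other generators *small*.
5. Let $a_i^\circ$ be the largest divisor of $a_i$ coprime to $\delta$. For $j>t$, solve $b_j\beta_{ij}\equiv\Gamma_{ij}\pmod{a_i^\circ}$ and replace $z_j$ by $z_j-\sum_i\beta_{ij}y_i$.
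6. Replace $H$ by the Hermite presentation of $N$ on the $y_i$ and $z_j$, with the large generators first.
7. Compute a Smith form $LHW\equiv\operatorname{diag}(\gcd(f_i,\delta^2))\pmod{\delta^2}$. This gives $f_{2t+1},\dots,f_k$.
8. Set $N_0=D(f_{2t+1},\dots,f_k)$. Define $\lambda:N\to N_0$ by the last $k-2t$ rows of $L$. Define $\iota:N_0\to N$ by sending the generator of modulus $f_i$ to $HW_i/f_i$, where $W_i$ is column $i$ of $W$.
9. Write the first $2t$ rows of $L$ as $[\alpha\ \ \alpha']$ and the first $2t$ columns of $L^{-1}$ as $\left[\begin{smallmatrix}\xi\\\xi'\end{smallmatrix}\right]$, with $\alpha,\xi$ square. Compute $\eta$ for $\alpha$ modulo $\delta$ by Lemma 2.7(2). Let $g$ be the family of columns of $\left[\begin{smallmatrix}I\\\xi'\eta\end{smallmatrix}\right]$.
10. Present $N_3=N/\iota(N_0)$ on $g$, and recursively compute $N_3\cong D(f_1,\dots,f_{2t})$.
11. Return $N\to N_3\oplus N_0\to D(f_1,\dots,f_k)$ and its inverse. The first map consists of the projection and $\lambda$.

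---

If $\delta=1$, Steps 7 to 9 simply set $N_0=0$ and take the large generators for $g$.

**Proposition 3.1.** Algorithm 1 is correct. If $\dim N=n$, it uses $\tilde O(k^{\omega-1}(n+k))$ operations.

*Proof.* *The small invariant factors divide $\delta$.* The module $b_{t+1}N_2$ is generated by $t$ elements. Hence $b_{t+1}N\subseteq N_1+G$ for some submodule $G$ with $t$ generators. Then $\delta N\subseteq a_{t+1}N_1+G$, and the right side has $2t$ generators. Over a principal ideal domain its submodules do too. Thus $f_i\mid\delta$ for $i>2t$, which justifies Step 7.

*The module $N_0$ splits off.* Let $i>2t$, and let $\varepsilon_i$ be the $i$th unit vector. Row $i$ of $LH$ vanishes modulo $f_i$, so $\lambda$ is well defined. We have $LHW_i\equiv f_i\varepsilon_i\pmod{\delta^2}$, and $L$ is invertible modulo $f_i$. Hence $HW_i/f_i$ is a polynomial vector. Its class is annihilated by $f_i$, so $\iota$ is well defined. Since $\delta$ divides $\delta^2/f_i$,
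$$L\,(HW_i/f_i)\equiv\varepsilon_i\pmod\delta.\tag{1}$$
Therefore $\lambda\iota=\mathrm{id}$ and $N\cong N_3\oplus N_0$. By uniqueness of elementary divisors, $N_3$ has invariant factors $f_1,\dots,f_{2t}$.

*The family $g$ generates $N_3$.* The congruences of Step 5 are solvable because $b_j\mid\delta$. After that step, $b_jz_j\in\sum_i\mathsf R\,a_i^\circ y_i$ for $j>t$. Every small generator is therefore annihilated by a power of $\delta$.

Let $\overline N=N_3/\langle g\rangle$. It is generated by the small generators, so a power of $\delta$ annihilates it. On the other hand, $L$ identifies $N/\delta N$ with $\bigoplus_i\mathsf R/(\gcd(f_i,\delta))$. By (1), the image of $\iota(N_0)$ is the sum of the last $k-2t$ summands. On the first $2t$ summands, $g$ has coordinate matrix
$$\alpha+\alpha'\xi'\eta=\alpha+(I-\alpha\xi)\eta,$$
which is invertible modulo $\delta$. Thus $\overline N=\delta\overline N$, and so $\overline N=0$.

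*Cost.* Since $D(a)$ and $D(b)$ are sorted, $\deg\delta\le n/(t+1)\le8n/k$. The computations modulo $\delta^2$ therefore fit the bound. So does the product $HW$, after cutting the rows of $H$ as in Lemma 2.6. The congruences of Step 5 cost $\tilde O(k(n+k))$ in total. All other nonrecursive work consists of $O(1)$ uses of Proposition 2.5. In particular, $-\Gamma$ is the off-diagonal block of the Hermite presentation on $(y,z)$.

Assign to each call the quantity $k^{\omega-1}(n+k)$. The quantities of its three recursive calls sum to at most
$$(2/3)^{\omega-1}+(1/4)^{\omega-1}\le 11/12$$
times its own. The total cost is thus a convergent geometric sum. ∎

### 3.2 From a quotient of a diagonal module

Let $M=D(d_1,\dots,d_m)$ be sorted, of dimension $n$, with no trivial summand. Let $u$ be a family of $r$ elements of $M$, given by the columns of $U\in\mathsf R^{m\times r}$. Algorithm 1 is too expensive for $M/\langle u\rangle$ when $m$ is much larger than $r$.

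Assume $m>8r$, and put
$$b=\lceil m/2\rceil,\qquad\delta=d_b,\qquad P=(\mathsf R/(\delta))^r.$$
Then
$$m\deg\delta\le2n.\tag{2}$$
Split $M=M^+\oplus M^-$ after the first $b$ summands. Split $\operatorname{diag}(d_i)$ into $\Delta^+,\Delta^-$ and $U$ into $U^+,U^-$ accordingly.

The homomorphisms $M\to P$ are exactly the maps
$$y\mapsto YGy\bmod\delta,\qquad G=\operatorname{diag}\bigl(\delta/\gcd(\delta,d_i)\bigr),\quad Y\in(\mathsf R/(\delta))^{r\times m}.\tag{3}$$
Each consists of scalar operations and $\lceil m/r\rceil$ products by $r\times r$ matrices of degree less than $\deg\delta$. By (2), it is $(n,r)$-fast.

**Lemma 3.2 (splitting).** In $\tilde O(nr^{\omega-1})$ operations, one can compute $r$ elements $u^+$ of $M^+$, $r$ elements $u^-$ of $P\oplus M^-$, and a linear bijection
$$\Phi:M\oplus P\longrightarrow M^+\oplus(P\oplus M^-)$$
such that $\Phi$ and $\Phi^{-1}$ are fast and $\Phi$ induces a module isomorphism
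$$M/\langle u\rangle\ \oplus\ P\ \cong\ M^+/\langle u^+\rangle\ \oplus\ (P\oplus M^-)/\langle u^-\rangle .$$
Moreover, the elements $u^+$ lie in $\delta M^+$.

*Proof.* Let $\Lambda\subseteq\mathsf R^{1\times r}$ be generated by the rows of $GU$ and of $\delta I_r$. Let the rows of $C\in\mathsf R^{r\times r}$ form a basis of $\Lambda$. Since $GU$ consists of $U^+$ and $\delta(\Delta^-)^{-1}U^-$, the matrices
$$Z=\delta C^{-1},\qquad J=U^+C^{-1},\qquad S=(\Delta^-)^{-1}U^-Z$$
are polynomial. Also $C\equiv YGU\pmod\delta$ for some $Y$. By (3), there is a homomorphism $\theta:M\to P$ with $\theta(u)=C$.

The automorphism $(y,p)\mapsto(y,p+\theta(y))$ of $M\oplus P$ sends $(u,0)$ to $(u,C)$. With generators in the order $M^+,P,M^-$, the quotient by $(u,C)$ is presented by
$$\begin{bmatrix}\Delta^+&0&0&JC\\0&\delta I&0&C\\0&0&\Delta^-&U^-\end{bmatrix}.$$
Subtract $J$ times the second block row from the first. Then add to the second block column the third times $S$, and subtract from it the fourth times $Z$. The result is
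$$\begin{bmatrix}\Delta^+&-\delta J&0&0\\0&0&0&C\\0&0&\Delta^-&U^-\end{bmatrix}.$$
This presents the direct sum of $M^+/\langle\delta J\rangle$ and $(\mathsf R^r\oplus M^-)/\langle(C,U^-)\rangle$. In $\mathsf R^r\oplus M^-$ we have $(C,U^-)Z=(\delta I,0)$, so $\mathsf R^r$ can be replaced by $P$.

Take $u^+=\delta J$ and $u^-=(C,U^-)$. The isomorphism just constructed is induced by
$$\Phi(y^+,y^-,p)=(y^+-Jp',\ p',\ y^-),$$
where $p'$ is the representative of $p+\theta(y)$ of degree less than $\deg\delta$. The inverse adds $Jp'$ back and then subtracts $\theta(y)$. Both maps are fast by (3) and Lemma 2.6(3).

It remains to compute these data. The columns of $\delta C^{-1}$ form a basis of
$$\{z\in\mathsf R^r:GUz\equiv0\bmod\delta\},$$
and every basis of this module arises from some choice of $C$. Compress $GU\bmod\delta$ to $r$ rows by Lemma 2.7(1). Take for $Z$ the Hermite basis of the relations between the resulting $r$ columns in $P$. Its diagonal entries divide $\delta$, so $\deg Z\le\deg\delta$.

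The matrix $C$ is the quotient of $\delta I$ by $Z$, and has degree at most $\deg\delta$. It is computed by Lemma 2.6(1), and $Y$ by Lemma 2.7(1). Finally, compute $J=U^+Z/\delta$ by cutting $U^+$ into $O(n/\deg\delta)$ rows of degree less than $\deg\delta$. By (2), each step costs $\tilde O(nr^{\omega-1})$. ∎

---

**Algorithm 2** `Quotient`

**Input:** a sorted module $M$ with $m$ nontrivial summands, and $r$ elements $u$ of $M$

**Output:** a sorted module $D$ and a fast quotient $(\pi,\sigma)$ from $M$ onto $D$, with kernel $\langle u\rangle$

1. If $m\le8r$, present $M/\langle u\rangle$ by Proposition 2.5(4), apply Algorithm 1, and return.
2. Compute $\Phi,u^+,u^-$ by Lemma 3.2.
3. Recursively compute fast quotients $M^+\to D^+$ and $P\oplus M^-\to D^-$ with kernels $\langle u^+\rangle$ and $\langle u^-\rangle$.
4. Construct an isomorphism $D^+\oplus D^-\cong P\oplus D$, fast in both directions, with $D$ sorted.
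5. Compose these maps into $\Pi:M\oplus P\to P\oplus D$, with linear right inverse $\Sigma$.
6. Compute the matrices of the restriction $\Pi|_P=(\alpha,\beta)$. Find homomorphisms $\xi:P\to P$ and $\zeta:D\to P$ with $\xi\alpha+\zeta\beta=\mathrm{id}$.
7. By Lemma 2.7(2), find $\eta$ such that $\gamma=\alpha+\eta\zeta\beta$ is invertible.
8. Set $\rho(p,d)=d-\beta\gamma^{-1}(p+\eta\zeta d)$ and $\tau(d)=(-\eta\zeta d,\ d)$.
9. Return $\pi=\rho\circ\Pi|_M$ and $\sigma=\mathrm{pr}_M\circ\Sigma\circ\tau$.

---

**Proposition 3.3.** Let $\dim M\le n$ and $r\le n$. Algorithm 2 is correct, uses $\tilde O(nr^{\omega-1})$ operations, and returns $(n,r)$-fast maps.

*Proof.* In Step 1, pad $M$ to $8r$ summands. Define $\sigma$ by lifting the generators of $D$ to $M$. Then $\pi$ and $\sigma$ are fast by Lemma 2.6(2). Now assume $m>8r$.

*Step 4.* The moduli of $D^-$ divide $\delta$. The module $D^+$ is generated by $b$ elements, and $D^+/\delta D^+\cong(\mathsf R/(\delta))^b$ because $u^+$ lies in $\delta M^+$. Hence $D^+$ has exactly $b$ nontrivial moduli, all multiples of $\delta$.

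For $1\le j\le r$, let $f_j$ be the $j$th largest modulus of $D^-$, padding with 1 if needed. Let $g_j$ be the $(r+1-j)$th smallest nontrivial modulus of $D^+$. We claim that at each prime, $f_j$ or $g_j$ has the same valuation $v$ as $\delta$.

This is clear if $v=0$. If $v>0$ and the claim fails, then at most $j-1$ moduli of $D^-$ and at most $r-j$ moduli of $D^+$ have valuation $v$. But $P$ is a direct summand of $D^+\oplus D^-$, so at least $r$ moduli do. The claim follows.

Consequently, $\delta$ and $f_jg_j/\delta$ have gcd $f_j$ and lcm $g_j$. An inverse comparator gives
$$D(f_j,g_j)\cong D(\delta,\ f_jg_j/\delta).$$
These $r$ comparators exhibit $P$, and Lemma 2.4 sorts the other summands into $D$. The module $D$ has at most $m$ nontrivial summands.

*Steps 5 to 7.* By Lemma 3.2, $\Pi$ induces an isomorphism $M/\langle u\rangle\oplus P\cong P\oplus D$. The restriction $(\alpha,\beta)$ therefore has a left inverse that is a homomorphism. We compute $\alpha$ and $\beta$ by applying $\Pi$ to the $r$ generators of $P$. By (3), used for $P\oplus D$, finding $(\xi,\zeta)$ is a consistent system as in Lemma 2.7(1). Step 7 is valid because $\zeta\beta=I-\xi\alpha$.

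*Steps 8 and 9.* Substitution gives
$$\rho\tau=\mathrm{id},\qquad\rho\circ(\alpha,\beta)=\beta-\beta\gamma^{-1}\gamma=0.$$
Comparing dimensions, $\ker\rho=\Pi(P)$. Since $\Pi(M)$ is a complement of $\Pi(P)$, the homomorphism $\pi$ is surjective with kernel $\langle u\rangle$. If $\Sigma\tau(d)=(y,p)$, then $\pi(y)=\rho\Pi(y,p)=\rho\tau(d)=d$. Thus $\pi\sigma=\mathrm{id}$.

*Cost.* We implement $\beta$ and $\zeta$ from their matrices, by Lemma 2.6(3) and by (3). Each recursive program therefore occurs only once in $\pi$ or in $\sigma$. A call on a module of dimension $n'$ adds weight $\tilde O(n')$.

Both recursive calls have between $4r$ and $5m/8$ summands, so the depth is $O(\log n)$. By (2), their dimensions sum to at most $(1+2r/m)n'$. Along a branch, the product of these factors is at most
$$\exp\Bigl(\tfrac14\sum_{i\ge0}(5/8)^i\Bigr)<2.$$
The dimensions on each level thus sum to less than $2n$, and the total weight is $\tilde O(n)$. A call on dimension $n'$ costs $\tilde O(n'r^{\omega-1})$ outside its recursive calls, including the application of $\Pi$ in Step 6. Summing over the levels gives the bound. ∎

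### 3.3 From a low-rank update of a Frobenius form

We embed the updated module in a quotient $X$ of a diagonal module. One call to Algorithm 2 reduces $X$. A second call, on the dual of $X$, extracts the submodule.

**Theorem 3.4.** Let $F\in\mathsf K^{n\times n}$ be a Frobenius form, given by its invariant factors. Let $U\in\mathsf K^{n\times r}$ and $V\in\mathsf K^{r\times n}$ with $1\le r\le n$. An $(n,r)$-reduction of $B=F+UV$ can be computed deterministically in $\tilde O(nr^{\omega-1})$ operations.

*Proof.* **Step 1: lowering the degree of the minimal polynomial.** Put $e_0=\lceil n/r\rceil$. In each of the first $r$ companion blocks of $F$, replace the last column and every $e_0$th column by zero. At most $2r$ columns change, and these blocks break into nilpotent companion blocks of size at most $e_0$.

The modified matrix is annihilated by $\mu=x^{e_0}d_{r+1}$, where $d_{r+1}=1$ if there are at most $r$ blocks. The degree $e$ of $\mu$ satisfies $1\le e\le3n/r$.

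Move the removed columns into the update, sort the blocks by Lemma 2.4, and transform $U$ and $V$ accordingly. This at most triples $r$. From now on we may assume that
$$B=F+UV,\qquad\mu(F)=0,\qquad re=O(n).$$

**Step 2: a polynomial description of the update.** Let $U_j$ be the columns of $U$. For $q\in\mathsf R^r$ and $z\in\mathsf K^n$, define
$$\kappa(q)=\sum_jq_j(F)U_j,\qquad a(z)=\mu\,V(xI-F)^{-1}z.$$
Since $\mu(F)=0$, the vector $a(z)$ is polynomial of degree less than $e$. Its coefficient of $x^{e-1}$ is $Vz$.

In degree less than $e$, the map $\kappa$ is fast by Lemma 2.6(3). By Lemma 2.4(2), so is the analogous map for $(F^{\mathsf T},V^{\mathsf T})$. The transpose of the latter is $z\mapsto(VF^iz)_{i<e}$. Since $a(z)$ is the polynomial part of $\mu\sum_{i<e}VF^iz\,x^{-i-1}$, the map $a$ is fast.

Apply $a$ to the columns of $U$, and put
$$Q=\mu I_r-a(U).$$
This matrix has degree $e$ and leading coefficient $I_r$. From the definition of $a$,
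$$a(Fz)=x\,a(z)-\mu Vz,\qquad a(Bz)=x\,a(z)-QVz.\tag{4}$$

**Step 3: reducing an auxiliary module.** Let $Q_j$ be the columns of $Q$, and define
$$X=(M_F\oplus\mathsf R^r)\big/\bigl\langle(-U_j,Q_j):1\le j\le r\bigr\rangle .$$
Each class has a unique representative $(z,p)$ with $\deg p<e$. We use these as coordinates on $X$.

Since $\mu\cdot(-U_j,Q_j)=(0,\mu Q_j)$, the module $X$ is also the quotient of $M_F\oplus N$ by the same $r$ elements, where
$$N=\mathsf R^r/\mu Q\,\mathsf R^r,\qquad\dim N=2re=O(n).$$
The quotient map is $(z,p)\mapsto(z+\kappa(q),\ p-Qq)$, where $q$ is the quotient of $p$ by $Q$. It is fast by Lemma 2.6(1), and the inclusion of representatives is a right inverse.

Proposition 2.5(3), Algorithm 1 and Lemma 2.6(2) give a reduction of $N$. Sorting then gives one of $M_F\oplus N$. Apply Algorithm 2 to the images of the elements $(-U_j,Q_j)$. By $(\ast)$, we obtain an $(n,r)$-reduction of $X$.

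**Step 4: extracting $M_B$.** Define
$$\iota:M_B\to X,\quad z\mapsto(z,a(z)),\qquad\qquad h:X\to(\mathsf R/(\mu))^r,\quad(z,p)\mapsto p-a(z).$$
The second identity in (4) gives, in $X$,
$$x\,\iota(z)=(Fz,\ a(Bz)+QVz)=(Fz+UVz,\ a(Bz))=\iota(Bz).$$
So $\iota$ is a homomorphism. The first identity in (4), together with $Q+a(U)=\mu I$, shows that $h$ is a well-defined homomorphism. On representatives one sees that
$$0\longrightarrow M_B\xrightarrow{\ \iota\ }X\xrightarrow{\ h\ }(\mathsf R/(\mu))^r\longrightarrow0$$
is exact. The map $\iota$ is fast, and $(z,p)\mapsto z$ is a linear left inverse of it.

Dualizing, $\iota^{\mathsf T}:X^*\to M_B^*$ is a fast quotient whose kernel is the image of $h^{\mathsf T}$. By the remark after Lemma 2.4, this kernel is generated by the $r$ forms
$$(z,p)\longmapsto[x^{e-1}]\,p_j-(Vz)_j.$$
Lemma 2.4(2) gives a reduction of $X^*$. Apply Algorithm 2 to the images of these forms. By $(\ast)$ we obtain a reduction of $M_B^*$, and by Lemma 2.4(2) one of $M_B$.

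Altogether we have performed a bounded number of tasks, each in dimension $O(n)$ with $O(r)$ generators or vectors. ∎

### 3.4 From a quasiseparable matrix

**Theorem 3.5.** Let $A\in\mathsf K^{n\times n}$ be given by an `SSS`, `HSS`, `Bruhat` or `RRR` generator of order $O(s)$. Its Frobenius form $F=TAT^{-1}$, with programs of order $s$ and weight $\tilde O(n)$ for $T$ and $T^{-1}$, can be computed deterministically in $\tilde O(ns^{\omega-1})$ operations.

The matrices $T$ and $T^{-1}$ and their transposes can then be applied to $v\le s$ vectors in $\tilde O(nsv^{\omega-2})$ operations, or written out densely in $\tilde O(n^2s^{\omega-2})$ operations.

*Proof.* Convert to an `RRR` generator, and multiply $s$ by a constant if necessary. If $n\le2s$, apply Theorem 3.4 with $F=0$ and $r=n$. Otherwise the generator gives
$$A=\operatorname{diag}(A_1,A_2)+UV$$
with inner dimension at most $2s$.

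Reduce $A_1$ and $A_2$ recursively, and sort the direct sum of the results. This gives $T_0$ such that $F_0=T_0\operatorname{diag}(A_1,A_2)T_0^{-1}$ is a Frobenius form. Compute $T_0U$ and $VT_0^{-1}$ by Lemma 2.3. Theorem 3.4 gives a transformation $T_1$ for $F_0+(T_0U)(VT_0^{-1})$, and we take $T=T_1T_0$.

Each recursive program occurs once in $T$ or in $T^{-1}$. A node of dimension $n'$ adds weight $\tilde O(n')$ and costs $\tilde O(n's^{\omega-1})$. There are $O(\log n)$ levels, and the dimensions on each sum to at most $n$. The costs of applying the programs follow from Lemma 2.3. ∎

**Remark 3.6.** The program for $T$ contains $\tilde O(ns)$ constants, and in general $ns$ are necessary for $s<n$. Take a matrix with algebraically independent entries in the positions $|i-j|\le s$, and zeros elsewhere. It has at least $n+ns$ such entries. They all lie in the field generated by the $n$ coefficients of $F$ and the constants of the program.

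## 4 Applications

### 4.1 Similarity and matrix equations

**Corollary 4.1.** Let $A$ and $B$ be $n\times n$ matrices given as in Theorem 3.5.

1. In $\tilde O(ns^{\omega-1})$ operations, one can decide whether $A$ and $B$ are similar and, if so, construct fast maps $X$ and $X^{-1}$ with $XAX^{-1}=B$.
2. After the same precomputation, $p(A)v$ costs $\tilde O(ns)$ for any vector $v$ and any polynomial $p$ of degree at most $n$.
3. For a dense matrix $C$, one can solve $AX-XB=C$, or decide that it has no solution, in $\tilde O(n^2s^{\omega-2})$ operations. The spectra of $A$ and $B$ may overlap.

*Proof.* For (1), compare the two forms and take $X=T_B^{-1}T_A$. For (2), reduce $p$ successively modulo $d_1,d_2,\dots$, multiply the components of $Tv$ by these remainders, and apply $T^{-1}$.

For (3), transform both matrices to Frobenius form and $C$ accordingly. The equation splits into one equation for each pair of companion blocks, with polynomials $f$ and $g$. View the columns of the unknown block as elements $y_i$ of $\mathsf R/(f)$. All column equations but the last read $y_{i+1}=xy_i-c_i$. Substitution turns the last one into a congruence $gy_0\equiv c\pmod f$, which an extended gcd solves or shows to be inconsistent. The pair costs $\tilde O(\deg f\deg g)$, and these costs sum to $\tilde O(n^2)$. ∎

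### 4.2 Sparse matrices

The graph of $A$ joins distinct indices $i$ and $j$ when $A_{ij}$ or $A_{ji}$ is nonzero.

**Corollary 4.2.** The conclusions of Theorem 3.5 hold for a sparse matrix given with a tree decomposition of its graph of width $O(s)$. They hold with $s=\lceil\sqrt n\,\rceil$ when the graph is planar, and the construction then costs $\tilde O(n^{(\omega+1)/2})$.

*Proof.* In each induced subgraph, one can find $O(s)$ vertices whose removal leaves two sides with no edge between them, each holding at most two thirds of the vertices. Use a central bag in the first case and the separator theorem [LT79] in the second. Assign the separator vertices one at a time to the smaller side.

The nonzero entries of each off-diagonal block are covered by $O(s)$ rows and columns, which gives a factorization of that block. Recursing yields an $O(s)$-`RRR` generator of a matrix conjugate to $A$ by a permutation. ∎

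### 4.3 Dense matrices under updates

The next result assumes no structure on the matrix.

**Theorem 4.3.** Let $A\in\mathsf K^{n\times n}$ be arbitrary. After $\tilde O(n^\omega)$ preprocessing, one can maintain deterministically:

1. its Frobenius form, with dense matrices $T$ and $T^{-1}$, in $\tilde O(n^2)$ operations per rank-one update;
2. its Frobenius form, and hence its characteristic and minimal polynomials, in $\tilde O(n^{1+1/(4-\omega)})$ amortized operations per entry update. For $\omega<2.3714$, this is $O(n^{1.615})$.

*Proof.* For the preprocessing, apply Theorem 3.4 with $F=0$ and $r=n$, and expand the two programs.

(1) For an update $uv^{\mathsf T}$, compute $Tu$ and $v^{\mathsf T}T^{-1}$, and apply Theorem 3.4 with $r=1$. The resulting transformation $T_1$ and its inverse cost $\tilde O(n)$ per vector. So $T_1T$ and $T^{-1}T_1^{-1}$ cost $\tilde O(n^2)$.

(2) Work in phases of $k$ updates. At the start of a phase, we hold the form $F_0$ and dense matrices $T_0$ and $T_0^{-1}$. After $t<k$ updates, the transformation is stored as $T_t\cdots T_1T_0$, where $T_1,\dots,T_t$ and their inverses are $(n,1)$-fast.

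To update entry $(i,j)$, read column $i$ of $T_0$ and row $j$ of $T_0^{-1}$. Pass them through the $t$ stored transformations, and apply Theorem 3.4 with $r=1$. This gives the new form in $\tilde O(nk)$ operations.

At the end of the phase, discard $T_1,\dots,T_k$. In the basis given by $T_0$, the whole phase is one update of $F_0$ of rank at most $k$, whose factors are read from $T_0$ and $T_0^{-1}$. Apply Theorem 3.4 with $r=k$, and multiply the resulting programs into $T_0$ and $T_0^{-1}$. By Lemma 2.3 this costs $\tilde O(n^2k^{\omega-2})$.

The amortized cost is $\tilde O(nk+n^2k^{\omega-3})$. Taking $k=\lceil n^{1/(4-\omega)}\rceil$ gives the bound. ∎
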